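# Limits to Accelerated Accuracy: Statewise Sampling of Nearest Neighbor Chains in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation sampling correlates those of $k$ parallel tours of a Markov chain that occupy the same state. This paper asks how much any such *statewise* plan can gain when the number of states $n$ is large. The chains are nearest neighbor chains with drift $O(1/n)$, the chains and rewards have scaling limits, and $k$ is at most polynomial in $n$.

For nondegenerate rewards we prove an explicit lower bound on the variance of every statewise plan. Rotation sampling attains the bound asymptotically, constant included, whenever $k\le n^{3+o(1)}$. For $k=o(n^2)$ no statewise plan asymptotically improves on independent sampling. For the driftless chain and $k=n^a$ with $a>3$, no statewise plan attains the bound.

For example, consider the mean number of customers lost per busy period of the M/M/1 queue with capacity $n$ and activity level 1. If $n^2\ll k\le n^{3+o(1)}$, the least variance of a statewise plan is asymptotic to $8n^3\ln(k/n^2)/(3\pi^2k^2)$.

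## Introduction

Fishman (1981, 1983a) proposed running $k$ tours of a Markov chain side by side and applying the rotation sampling of Fishman and Huang (1983) within each state. For a fixed finite chain he obtained variance $O((\ln k/k)^2)$ in place of $O(1/k)$. Fishman (1983b) gives a corresponding upper bound for countable band chains. The 1981 report leaves open how the benefit deteriorates as $n$ grows, and whether it is invariant under changes in the activity level of a queue.

There is also the question of optimality. Rotation sampling minimizes the variance of a single transition, but this does not make it optimal over a whole run. Another plan might accept extra noise now in order to steer the occupation numbers toward values that can later be divided without error.

This paper treats all three questions for nearest neighbor chains in heavy traffic. The lower bound comes from two facts. The number of replications that make a given transition is an integer whose mean no plan can alter, so its variance has a floor. The chain also dissipates fluctuations at a rate that no statewise plan can alter. Every statewise plan must therefore keep injecting noise, and this noise enters the estimator. The matching upper bound comes from showing that, under rotation sampling, neighboring transition counts usually take only two adjacent values.

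The closest techniques come from load balancing. With transition probabilities $1/2$, rotation sampling is the randomized balancing process of Friedrich and Sauerwald (2009) on a path. Sauerwald and Sun (2012) and Berenbrink et al. (2025) prove constant discrepancy bounds for such processes, and Lemma 1(ii) below is a version of the local 2-divergence bound of Sauerwald and Sun. Croci and Giles (2023) bound stochastic rounding errors for the heat equation. Array-RQMC has variance upper bounds of its own (L'Ecuyer, Lécot and Tuffin 2008; Du et al. 2026). I know of no earlier work that finds the asymptotic variance as $n$ and $k$ grow together, or a sharp lower bound over all statewise plans. The variance floor for integers is classical (see Yamada 1961), and the block argument follows the pattern of the one-block estimate for particle systems (Kipnis and Landim 1999).

Section 1 defines statewise plans and gives a bound for every $n$ and $k$. Section 2 contains the heavy traffic results, and Section 3 applies them to a queue. Section 4 shows that coordinating different states breaks the bound. Section 5 lists open questions. All proofs of theorems are in the Appendix.

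## 1. Statewise Sampling of a Nearest Neighbor Chain

The chain has states $0,\ldots,n$. From $j\ge1$ it moves to $j-1$ or to $\min(j+1,n)$, each with positive probability, and a jump from $i$ to $j$ earns $A_{ij}$. A tour starts in state 1 at time 0 and ends on reaching 0. Let $R_k$ be the average reward of $k$ tours.

It helps to unfold the loop at $n$. Put $N=2n+1$ and let position $x\in\{0,\ldots,N\}$ represent state $\min(x,N-x)$, so that the loop becomes the edge from $n$ to $n+1$. A tour is now a walk from 1 that steps up with probability $p_x$, steps down with probability $q_x=1-p_x$, and stops at $0$ or $N$.

A *site* is a pair $z=(x,t)$ with $0<x<N$, $t\ge0$ and $x+t$ odd. At each time the sites correspond one to one to the states $1,\ldots,n$. Let $K_z$ be the number of replications at $z$. The numbers $\eta_z^+$ and $\eta_z^-$ that step up and down from $z$ are called *flows*.

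A joint law for the $k$ replications is a **statewise plan** if they are adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$,

- (a) each replication at $x$ steps up with probability $p_x$, and
- (b) the upward flows from different sites at time $t$ are uncorrelated.

Within a state the dependence is arbitrary. It may use the rewards, the whole current configuration and the whole past. Independent sampling is statewise. So is rotation sampling, which by Theorem 2 of Fishman (1981) has the representation

$$\eta_z^+=\lfloor p_xK_z+U_z\rfloor,\qquad U_z\ \text{independent and uniform on }[0,1).$$

Put $\xi_z=\eta_z^+-p_xK_z$ and $\nu_z=E\xi_z^2$. By (a) and (b) the $\xi_z$ are orthogonal. Let $h(x)$ be the expected remaining reward from $x$. With rewards indexed by positions, set

$$w_x=A_{x,x+1}+h(x+1)-A_{x,x-1}-h(x-1).$$

The accrued reward plus the sum of $h$ over the replications is a martingale with increments $\sum_xw_x\xi_{x,t}$. It converges in $L^2$ because tour lengths have geometric tails. Hence

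$$k^2\operatorname{var}R_k=\sum_z w_x^2\,\nu_z. \tag{1}$$

### The Variance Floor

Let $\chi(m)=\{m\}(1-\{m\})$, where $\{m\}$ is the fractional part. This function is 1-Lipschitz, has mean $1/6$ over a period, and satisfies $\chi(m)\le\min(m,1/4)$ for $m\ge0$. An integer valued variable $\eta$ with $b=\lfloor E\eta\rfloor$ has *excess*

$$e(\eta)=\operatorname{var}\eta-\chi(E\eta)=E[(\eta-b)(\eta-b-1)]\ge0. \tag{2}$$

Define

$$v_z=q_x\operatorname{var}\eta_z^++p_x\operatorname{var}\eta_z^-,\qquad \underline v_z=q_x\chi(E\eta_z^+)+p_x\chi(E\eta_z^-).$$

Then $v_z\ge\underline v_z$, and $\underline v_z$ does not depend on the plan.

Give the edge $(x,x+1)$ the conductance $c_x$, where $c_0=1$ and $c_x/c_{x-1}=p_x/q_x$. Put $r_x=1/c_{x-1}+1/c_x$ and $s_x=\sum_{j=0}^{x-1}1/c_j$.

**Theorem 1.** *For all $n$ and $k$, every statewise plan satisfies*

*(i)* $\displaystyle\sum_z r_xv_z=\sum_z r_x(2-r_x/s_N)\,\nu_z$,

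*(ii)* $\displaystyle k^2\operatorname{var}R_k\ge\tfrac12\Big(\min_x w_x^2/r_x\Big)\sum_z r_x\underline v_z$.

Part (i) is an exact balance between the fluctuations present in the flows and the noise that the plan injects. In heavy traffic the balance also holds locally, which removes the loss caused by the minimum in (ii).

## 2. Optimal Sampling in Heavy Traffic

Now let $n\to\infty$, with the chain, the rewards, $k$ and the plan all depending on $n$. We assume the following.

- **(H1)** $\max_x|p_x-\frac12|=O(1/N)$, and $\max_x|c_x-c(x/N)|\to0$ for a positive Lipschitz function $c$ on $[0,1]$.
- **(H2)** $\max_x|w_x^2/\sigma_n^2-W(x/N)|\to0$ for some scale factors $\sigma_n>0$ and a continuous $W\not\equiv0$.
- **(H3)** $\ln k=O(\ln n)$.

Call the rewards *nondegenerate* if $\min W>0$. The normalized sample size and variance are

$$\kappa=\frac{k}{N^2},\qquad V=\frac{4k^2\operatorname{var}R_k}{\sigma_n^2N^3}.$$

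Let $\lambda_1<\lambda_2<\cdots$ and $\psi_i$ solve $-(c\psi')'=2\lambda c\psi$ with $\psi(0)=\psi(1)=0$ and $\int c\psi^2=1$. The limiting mean flow per unit of $\kappa$ is

$$u(y,\tau)=c(y)\sum_{i\ge1}\psi_i'(0)\psi_i(y)e^{-\lambda_i\tau}.$$

Define

$$I=\int_0^\infty\!\!\int_0^1W(y)\,u(y,\tau)\,dy\,d\tau,\qquad F(\kappa)=\int_0^\infty\!\!\int_0^1W(y)\,\chi\big(\kappa u(y,\tau)\big)\,dy\,d\tau .$$

**Theorem 2.** *Assume (H1)–(H3).*

*(i) Independent sampling has $V\sim\kappa I$. The function $F$ is positive and continuous on $(0,\infty)$, with*

$$F(\kappa)\sim\kappa I\quad(\kappa\to0),\qquad F(\kappa)\sim\frac{\ln\kappa}{6\lambda_1}\int_0^1W\quad(\kappa\to\infty).$$

*(ii) For nondegenerate rewards, every sequence of statewise plans has*

$$V\ge(1-o(1))F(\kappa).$$

*Without nondegeneracy the same bound holds for statewise plans that satisfy*

$$\sum_z\nu_z=O\big(N^3\ln(1+\kappa)\big). \tag{3}$$

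*(iii) Rotation sampling satisfies (3) and has $V\le(3+o(1))F(\kappa)$. If $k\le n^{3+o(1)}$, it has*

$$V\sim F(\kappa).$$

For nondegenerate rewards, then, statewise sampling gains nothing until $k$ is of order $n^2$. For all $k\le n^{3+o(1)}$ the best variance reduction factor is asymptotic to $\kappa I/F(\kappa)$. Rotation sampling achieves it without looking at the rewards, the past or the other states.

The exponent 3 in part (iii) cannot be raised, whatever statewise plan one uses.

**Theorem 3.** *Let $p_x\equiv1/2$, assume (H2) with nondegenerate rewards, and let $\ln k/\ln n\to a\in(3,\infty)$. There is an absolute constant $\gamma>0$ such that every sequence of statewise plans has*

$$\liminf\frac{V}{F(\kappa)}\ge1+\gamma\,\frac{a-3}{a-2}\cdot\frac{\min W}{\int_0^1W}.$$

The two thresholds have different causes. At $k\approx n^2$ the mean flows reach order one. At $k\approx n^3$ the *differences* between neighboring mean flows reach order one, and neighboring flows can no longer all sit at their variance floors.

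## 3. An Illustration

Take the jump chain of the M/M/1 queue with capacity $n$ and activity level $\rho$, where $\rho^n\to e^{-\beta}$ for a real $\beta$. Then (H1) holds with $c(y)=\exp(-2\beta\min(y,1-y))$.

Let the reward count lost customers, so that $A_{nn}=1$ and all other rewards vanish. Here $h(x)=\rho^ns_x$ for $x\le n$, and $w_x=\rho^nr_x$ for all $x$. Thus (H2) holds with $\sigma_n=1$ and $W=4e^{-2\beta}/c^2$, which is nondegenerate.

For $\rho=1$ one has $\lambda_1=\pi^2/2$ and

$$u(y,\tau)=2\pi\sum_{i\ge1} i\sin(i\pi y)\,e^{-i^2\pi^2\tau/2}.$$

Independent sampling has variance $2n/k$. Table 1 collects the consequences of Theorems 2 and 3.

**Table 1. Least variance of a statewise plan for the loss count, $\rho=1$**

| Sample size | Asymptotic least variance | Attained by |
|---|---|---|
| $k=o(n^2)$ | $2n/k$ | independent or rotation sampling |
| $k/N^2\to\kappa\in(0,\infty)$ | $(8n^3/k^2)\iint\chi(\kappa u)$ | rotation sampling |
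| $n^2\ll k\le n^{3+o(1)}$ | $8n^3\ln(k/n^2)/(3\pi^2k^2)$ | rotation sampling |
| $k=n^a$, $a>3$ | between $1+\gamma\frac{a-3}{a-2}$ and $3$ times the preceding expression | unknown |

For general $\beta$, symmetry and (A.6) give $I=\int Wc$. When $n^2\ll k\le n^{3+o(1)}$, rotation sampling therefore reduces the variance by a factor asymptotic to

$$\frac{12\lambda_1(\beta)}{1+e^\beta}\cdot\frac{\kappa}{\ln\kappa}.$$

The coefficient is $3\pi^2$ at $\beta=0$. The test function $e^{\beta y}\sin2\pi y$ on $[0,\frac12]$, extended by zero, gives $\lambda_1\le\beta^2/2+2\pi^2$. So the coefficient tends to 0 as $\beta\to\infty$. For the loss count, the performance of the method is thus not invariant even under changes in $\rho$ of order $1/n$.

Holding costs also fit the framework. Suppose that leaving state $j$ earns $f(j/n)$, with $f\not\equiv0$ continuous. Then

$$h(j)-h(j-1)=\frac1{c_{j-1}}\sum_{i=j}^n(c_{i-1}+c_i)f(i/n),$$

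so (H2) holds with $\sigma_n=N$, although $W(\frac12)=0$. Theorem 2(iii) applies unchanged. Condition (3) says that the plan's variance for the loss count is within a bounded factor of that of rotation sampling. For $k\le n^{3+o(1)}$, a statewise plan can therefore beat rotation sampling by a fixed percentage on a holding cost only by being unboundedly worse on the loss count.

## 4. More General Sampling Plans

Condition (b) is needed. Following the idea behind Array-RQMC, use one uniform variable $U_t$ for all states at time $t$. Put

$$\eta^+_{x,t}=\lfloor S_x+U_t\rfloor-\lfloor S_{x-1}+U_t\rfloor,\qquad S_x=\sum_{j\le x}p_jK_{j,t}, \tag{4}$$

with $K=0$ off the sites. The replications that step up are chosen uniformly from those present. Each flow has the same conditional law as under rotation sampling, so (a) holds.

**Theorem 4.** *For the loss count of Section 3, under (H3), the plan (4) has $k^2\operatorname{var}R_k=O(n^2\ln n)$.*

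For $k\ge n^2$ this beats every statewise plan by a factor of order at least $n/\ln n$.

## 5. Unresolved Issues

**Larger samples.** Beyond $k=n^3$ the optimum is located only within a factor of 3. Whether rotation sampling remains optimal there is not settled.

**Degenerate rewards.** It remains to determine which zeros of $W$ allow condition (3) to be dropped.

**Ratio estimators.** The theorems concern the linear estimator $R_k$. They give no lower bound on the mean squared error of a ratio of two such estimators.

## APPENDIX

Let $Q$ be the transition matrix restricted to $\{1,\ldots,N-1\}$. It is self-adjoint for the inner product with weights $d_x=c_{x-1}+c_x$, whose norm we write $\|\cdot\|$. Functions, and the rows of $Q^j$ for $j\ge0$, are zero at $0$ and $N$. The standard Green function formula reads

$$G(x,x')=\sum_{j\ge0}\frac{Q^j(x,x')}{d_{x'}}=\frac{s_x(s_N-s_{x'})}{s_N}\qquad(x\le x').$$

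### Proof of Theorem 1

The noise $\xi_{x,t}$ is added at $(x+1,t+1)$ and subtracted at $(x-1,t+1)$. With $g_j(x,x')=Q^j(x+1,x')-Q^j(x-1,x')$, iteration gives

$$K_{x',t'}-EK_{x',t'}=\sum_{(x,t):\,t<t'}\xi_{x,t}\,g_{t'-1-t}(x,x'). \tag{A.1}$$

Since $\operatorname{var}\eta_z^+=p_x^2\operatorname{var}K_z+\nu_z$, and likewise for $\eta_z^-$, we have $v_z=\nu_z+p_xq_x\operatorname{var}K_z$. Also $p_xq_x=1/(r_xd_x)$. By orthogonality, every $f\ge0$ satisfies

$$\sum_zf(x)v_z=\sum_z\nu_z\Big[f(x)+\sum_{j,x'}\frac{f(x')}{r_{x'}}\cdot\frac{g_j(x,x')^2}{d_{x'}}\Big]. \tag{A.2}$$

Reversibility gives $\sum_{x'}Q^j(x_1,x')Q^j(x_2,x')/d_{x'}=Q^{2j}(x_1,x_2)/d_{x_2}$. Odd powers of $Q$ vanish between positions of equal parity. Hence

$$\begin{aligned}\sum_{j,x'}\frac{g_j(x,x')^2}{d_{x'}}&=G(x-1,x-1)+G(x+1,x+1)-2G(x-1,x+1)\\&=r_x(1-r_x/s_N).\end{aligned} \tag{A.3}$$

Taking $f(x)=r_x$ proves (i). Part (ii) follows from (i), (1) and (2). ∎

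### Three Lemmas

From here on (H1)–(H3) are in force. The $c_x$ are bounded above and away from zero, and $C$ denotes constants independent of $n$ and $k$. In sums over sites, $W$ means $W(x/N)$.

**Lemma 1.**

*(i)* $\sum_{x'}g_j(x,x')^2\le C(j+1)^{-3/2}$.

*(ii)* $\sum_{j,x}\big(\sum_{x'}g_j(x,x')f(x')\big)^2\le C\sum_xf(x)^2$ *for every $f$.*

*(iii) Put $\Phi=2N^{-3}\sum_zW\underline v_z$ and $\Delta=2N^{-3}\sum_zW\,[q_xe(\eta_z^+)+p_xe(\eta_z^-)]$. Uniformly over statewise plans,*

$$V=\Phi+\Delta+o(1)\,N^{-3}\sum_z\nu_z. \tag{A.4}$$

*Proof.* Write $f_j=Q^jf$, so that $\sum_{x'}g_j(x,x')f(x')=f_j(x+1)-f_j(x-1)$.

For (i) it suffices, by duality, to bound the square of this difference when $\|f\|\le1$. Multiplication by $(-1)^x$ anticommutes with $Q$. Splitting $f$ into two parts, we may therefore assume that it is spanned by eigenvectors with nonnegative eigenvalues.

Put $J_x=c_x(f_j(x+1)-f_j(x))$, so that $J_x-J_{x-1}=-d_x((\mathrm{Id}-Q)f_j)(x)$. Since $\theta^j(1-\theta)\le1/(j+1)$ on $[0,1]$,

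$$\sum_x\frac{J_x^2}{c_x}=\langle f_j,(\mathrm{Id}-Q)f_j\rangle\le\frac1{j+1},\qquad\sum_x\frac{(J_x-J_{x-1})^2}{d_x}\le\frac1{(j+1)^2}.$$

Because $\sum J_x/c_x=0$, some $|J_x|$ is at most the largest absolute increment of $J$. Summing the increments of $J^2$ from that point and using Cauchy–Schwarz gives $\max J_x^2\le C(j+1)^{-3/2}$. This proves (i).

For (ii), sum over $j$ the inequality

$$\sum_xd_xp_xq_x\big(f_j(x+1)-f_j(x-1)\big)^2=\sum_xd_x\big[Q(f_j^2)-(Qf_j)^2\big](x)\le\|f_j\|^2-\|f_{j+1}\|^2.$$

For (iii), use (A.2) with $f(x)=W(x/N)$. The ratio $f(x)/r_x$ is bounded, and its oscillation over any fixed number of consecutive positions tends to zero uniformly. Moreover $g_j(x,x')=0$ for $|x-x'|>j+1$, and (i) controls large $j$ uniformly. By (A.3), the bracket in (A.2) is $2W(x/N)+o(1)$ uniformly in $x$. Now apply (1) and (H2). ∎

The spectrum of $Q$ is simple and symmetric about zero, with positive eigenvalues $\theta_1>\cdots>\theta_n$. Take eigenvectors $\phi_i$ with $\|\phi_i\|^2=2N$, and put $\alpha_i=N\phi_i(1)$ and $\Lambda_i=-N^2\ln\theta_i$. At every site, with $\tau=t/N^2$,

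$$EK_{x,t}=\kappa d_x\sum_{i=1}^n\alpha_i\phi_i(x)e^{-\Lambda_i\tau}. \tag{A.5}$$

The mean flows are obtained by replacing $d_x$ with $c_x$ or $c_{x-1}$. Write $M_t=\kappa e^{-\Lambda_1\tau}$.

**Lemma 2.**

*(i) For fixed $i$ and suitable signs, $\Lambda_i\to\lambda_i$, $\alpha_i\to\psi_i'(0)$ and $\max_x|\phi_i(x)-\psi_i(x/N)|\to0$.*

*(ii) $\Lambda_i\ge i^2/C$, and $|\alpha_i|$, $|\phi_i(x)|$ and $N|\phi_i(x+1)-\phi_i(x)|$ are at most $C\Lambda_i$.*

*(iii) For $t\ge\varepsilon N^2$, the mean flows leaving time $t$ are at most $C_\varepsilon M_t$. Those on adjacent edges differ by at most $C_\varepsilon M_t/N$, an absent boundary flow counting as zero.*

*(iv) With $s(y)=\int_0^y1/c$, one has $u\ge0$ and*

$$\int_0^\infty u(y,\tau)\,d\tau=2c(y)\big(1-s(y)/s(1)\big)\quad\text{a.e.} \tag{A.6}$$

*Proof.* Let $\ell_i=N^2(1-\theta_i)\le\Lambda_i$. Then

$$\phi_i(x)=\ell_iN^{-2}\sum_{x'}G(x,x')d_{x'}\phi_i(x').$$

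The kernel $G/N$ converges uniformly to the Green kernel of $-(c\psi')'$. So the symmetrized integral operators converge in norm. The limiting eigenvalues are simple, whence $\ell_i\to\lambda_i$ and $\phi_i\to\psi_i$ in $L^2$. The displayed equation upgrades this to uniform convergence. At $x=1$ it gives

$$\alpha_i\to2\lambda_i\int_0^1\big(1-s/s(1)\big)c\psi_i=\psi_i'(0). \tag{A.7}$$

This proves (i).

The min-max principle, comparing with $c_x\equiv1$, gives $\ell_i\ge i^2/C$. The sequence $c_x(\phi_i(x+1)-\phi_i(x))$ changes sign and has total variation $(1-\theta_i)\sum d_x|\phi_i(x)|\le C\ell_i/N$. This bounds the increments of $\phi_i$, and (ii) follows because $\phi_i(0)=0$.

Part (iii) follows from (A.5), (ii) and (H1).

By (i) and (ii), $u$ is the pointwise limit of $EK/(2\kappa)$, so it is nonnegative. By (A.7), $\int_\varepsilon^\infty u\,d\tau$ equals $2c$ times the eigenfunction expansion of $1-s/s(1)$ with its $i$th term damped by $e^{-\lambda_i\varepsilon}$. Letting $\varepsilon\to0$ gives (A.6). ∎

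We use the following form of van der Corput's estimate (Graham and Kolesnik 1991, Theorem 2.9). Let $r\ge2$, and let $f$ be real and smooth on an interval of $H$ integers, with $|f^{(j)}|\asymp MH^{-j}$ for $1\le j\le r$. Then, summing over those integers,

$$\Big|\frac1H\sum_me^{2\pi\mathrm i f(m)}\Big|\le C\Big[(MH^{-r})^{1/(2^r-2)}+M^{-1}\Big], \tag{A.8}$$

where $C$ depends only on $r$ and the implied constants. If $M\to\infty$ and $\ln M=O(\ln H)$, a large fixed $r$ makes the right side tend to zero.

A *run* is a sequence of $H=N^2$ sites $(x,t),(x,t+2),\ldots$ with the same position.

**Lemma 3.** *The assertions about $F$ in Theorem 2(i) hold, and $\Phi\sim F(\kappa)\asymp\ln(1+\kappa)$.*

*Proof.* Continuity of $F$ and its behavior at zero follow by dominated convergence, since $\chi(\kappa u)\le\kappa u$.

For fixed $y\in(0,1)$, the function $u(y,\tau)$ is eventually positive and $-\partial_\tau\ln u\to\lambda_1$ as $\tau\to\infty$. In particular $F>0$. Substitute $m=\kappa u$ for large $\tau$ and use $\int_0^T\chi(m)\,dm/m\sim(\ln T)/6$. This gives

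$$\int_0^\infty\chi(\kappa u)\,d\tau\sim\frac{\ln\kappa}{6\lambda_1}\qquad(\kappa\to\infty).$$

The integral is $O(\ln\kappa)$ uniformly in $y$, because $u\le Ce^{-\lambda_1\tau}$ for $\tau\ge1$. The behavior of $F$ at infinity follows, and so does $F\asymp\ln(1+\kappa)$.

To compare $\Phi$ with $F$, pass to a subsequence along which $\kappa$ is bounded or tends to infinity.

*Bounded $\kappa$.* Let $u_N=EK_{x,t}/(2\kappa)$ on the cell $[\frac{x-1}N,\frac{x+1}N)\times[\frac t{N^2},\frac{t+1}{N^2})$ of each site, and $u_N=0$ elsewhere. This function does not depend on $k$, and each cell has area $2N^{-3}$. By Lemma 2, $u_N\to u$ pointwise and

$$\iint u_N=\frac1N\sum_xd_x(1-s_x/s_N)\to\iint u.$$

Scheffé's lemma gives $u_N\to u$ in $L^1$. Both mean flows from a site equal $\kappa u_N(1+O(1/N))$. Since $\chi$ is 1-Lipschitz and $\chi(m)\le m$, we get $\Phi=F(\kappa)+o(\kappa)$.

*$\kappa\to\infty$.* Consider runs on which $\varepsilon\le x/N\le1-\varepsilon$, $\tau\ge\ln\ln\kappa$ and $M_t\ge\ln\kappa$. By Lemma 2 and $\lambda_2>\lambda_1$, the first term dominates (A.5) and each of its derivatives of fixed order in $\tau$. Along such a run, a fixed nonzero integer multiple of either mean flow therefore satisfies the hypothesis of (A.8) with $M\asymp M_t$. By Weyl's criterion, the average of $\chi(E\eta^\pm)$ over the run tends to $1/6$, uniformly over these runs.

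At each of these positions, disjoint runs cover a $\tau$-interval of length $(1+o(1))\ln\kappa/\lambda_1$. By Lemma 2(iii) and $\chi(m)\le\min(m,1/4)$, all other sites contribute $O(\varepsilon\ln\kappa+\ln\ln\kappa)$ to $\Phi$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 2

**Part (i).** Independent sampling has $\nu_z=p_xq_xEK_z$. The $L^1$ convergence $u_N\to u$ and (1) give $V\sim\kappa I$. The rest is Lemma 3.

**Part (ii).** In (A.4) we have $\Delta\ge0$ and $\Phi\sim F(\kappa)$. The error term is $o(V)$ for nondegenerate rewards, by (1). It is $o(F(\kappa))$ under (3).

**Part (iii).** Applying (2) to a binomial variable shows that rotation sampling has

$$\nu_z=E\chi(p_xK_z)\le\min(1/4,\ p_xq_xEK_z).$$

Since $\sum_zEK_z\le C\kappa N^3$, this gives (3) for bounded $\kappa$. When $\kappa\to\infty$, use the bound $1/4$ until $M_t=1$ and Lemma 2(iii) afterwards. This gives (3) and

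$$V\le(1+o(1))\frac{\ln\kappa}{2\lambda_1}\int_0^1W=(3+o(1))F(\kappa).$$

If $\kappa\to0$, then $V$ is at most its value for independent sampling, so $V\sim F(\kappa)$ by (i) and (ii).

Passing to subsequences, it remains to prove $V\sim F(\kappa)$ when $\kappa$ is bounded away from zero and $\kappa\le N^{1+o(1)}$. Put $L=\ln(1+\kappa)$. By (A.4), it suffices to show that **the total excess of all flows is $o(N^3L)$.**

*Step 1: moments.* Ordered by time and then by position, the $\xi_z$ are martingale differences bounded by 1. Hence (A.1), Lemma 1(ii) and Azuma's inequality give, for every flow $\eta$ and every $f$,

$$E(\eta-E\eta)^4\le C,\qquad\operatorname{var}\sum_xf(x)K_{x,t}\le C\sum_xf(x)^2. \tag{A.9}$$

In particular every excess is bounded.

*Step 2: early and late times.* Fix $\varepsilon\in(0,\frac12)$ and put

$$t_1=\Big\lceil N^2\max\Big(\varepsilon,\ \frac1{\Lambda_1}\ln\frac{\kappa\ln N}{N}\Big)\Big\rceil,\qquad t_2=\Big\lceil N^2\Big(\frac L{\Lambda_1}+\frac1\varepsilon\Big)\Big\rceil.$$

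If the logarithm in $t_1$ is positive, then it is $o(\ln N)$ while $L\ge\frac12\ln N$. So the flows leaving before $t_1$ have total excess at most $C\varepsilon N^3+o(N^3L)$.

Flows leaving at or after $t_2$ have bounded means. Hölder's inequality gives

$$e(\eta)\le E\eta^2\le(E\eta)^{2/3}(E\eta^4)^{1/3}\le CM_t^{2/3}.$$

Their total excess is at most $CN^3e^{-2\Lambda_1/(3\varepsilon)}$.

Let $Z$ be the set of sites with $t_1<t\le t_2$. Then $t_2-t_1\ge N^2$ and $|Z|\le C_\varepsilon N^3L$. Since $\varepsilon$ is arbitrary, it is enough to show that the remaining flows have total excess $o(|Z|)$.

*Step 3: most sites have nearly equal inputs.* At $z\in Z$ let $\eta',\eta''$ be the incoming flows, one of which is zero at a boundary position. Thus $K_z=\eta'+\eta''$. Put $D_z=\eta'-\eta''$. As $M_{t_1}\le N/\ln N$, Lemma 2(iii) gives $EK_z=o(N)$ and $ED_z=o(1)$ uniformly on $Z$.

Since $p_x^2+q_x^2=\frac12+O(N^{-2})$,

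$$\operatorname{var}\eta'+\operatorname{var}\eta''-\operatorname{var}\eta_z^+-\operatorname{var}\eta_z^-=\tfrac12(\operatorname{var}D_z-4\nu_z)+O(N^{-2}).$$

Summed over $Z$, the left side telescopes to $O(N+t_2-t_1)=o(|Z|)$.

Next, $|\chi(p_xK)-\chi(K/2)|\le CK/N$, and $D_z$ has the parity of $K_z$. So $4\nu_z=\Pr(D_z\text{ odd})+o(1)$, and therefore

$$\sum_{z\in Z}E\big[D_z^2-\mathbf 1(D_z\text{ odd})\big]=o(|Z|).$$

The bracket is at least $4\cdot\mathbf 1(|D_z|\ge2)$. Call $z$ *bad* if $|D_z|\ge2$ or $K_z|p_x-\frac12|>\frac18$. With Markov's inequality for the second event,

$$\sum_{z\in Z}\Pr(z\text{ is bad})=o(|Z|). \tag{A.10}$$

*Step 4: most blocks take two adjacent values.* Fix an integer $B$. A *block* consists of the $B$ sites $(x,t),\ldots,(x+2B-2,t)$. Its *triangle* consists of the sites $(x',t+j)$ with $j\ge0$ and $x+j\le x'\le x+2B-2-j$. Let $\mathcal E$ be the event that two of the block's $2B$ inputs differ by at least 2. We claim that

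$$\Pr(\mathcal E)\le16^B\Pr(\text{the triangle contains a bad site}). \tag{A.11}$$

Condition on the uniforms used before time $t$, and suppose that $\mathcal E$ occurs. For some integer $b$, an input at least $b+1$ enters at a position $x_1$, and an input at most $b-1$ enters at a position $x_2$. If $x_1=x_2$, that site is bad.

Suppose $x_1<x_2$. Require $U_z\in(\frac58,\frac78)$ at the sites $(x_1+j,t+j)$ and $(x_2-j,t+j)$ for $0\le j<(x_2-x_1)/2$. This has conditional probability at least $16^{-B}$.

At any of these sites that is not bad, $\eta^+=\lceil K/2\rceil$ and $\eta^-=\lfloor K/2\rfloor$. If such a site has an input at least $b+1$, then $K\ge2b+1$, so $\eta^+\ge b+1$. If it has an input at most $b-1$, then $K\le2b-1$, so $\eta^-\le b-1$. Hence either one of these sites is bad, or the site where the two diagonals meet is bad.

For $x_1>x_2$, use the interval $(\frac18,\frac38)$, which exchanges floor and ceiling. This proves (A.11).

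Tile each row $t_1<t\le t_2-B$ with disjoint blocks. Their inputs include all but $o(|Z|)$ of the remaining flows. Each site lies in at most $B$ triangles. By (A.10) and (A.11), the average of $\Pr(\mathcal E)$ over the blocks tends to zero.

*Step 5: the excess in a block.* Let the inputs be $\eta_1,\ldots,\eta_{2B}$, with average $\bar\eta$. Their means differ by $o(1)$. Since $\bar\eta$ is the sum of $K_z/(2B)$ over the block, (A.9) gives $\operatorname{var}\bar\eta\le C/B$.

Off $\mathcal E$ the inputs take at most two adjacent integer values, so $\frac1{2B}\sum(\eta_i-\bar\eta)^2=\chi(\bar\eta)$. On $\mathcal E$ we use Cauchy–Schwarz and (A.9). Thus

$$\begin{aligned}\frac1{2B}\sum_i\operatorname{var}\eta_i&\le E\Big[\frac1{2B}\sum_i(\eta_i-\bar\eta)^2\Big]+\operatorname{var}\bar\eta\\&\le E\chi(\bar\eta)+C\Pr(\mathcal E)^{1/2}+C/B.\end{aligned}$$

The Lipschitz property gives $E\chi(\bar\eta)\le\chi(E\eta_i)+CB^{-1/2}+o(1)$ for each $i$. So the average excess over all blocks is at most $CB^{-1/2}+o(1)$. Since $B$ is arbitrary, the remaining flows have total excess $o(|Z|)$. ∎

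### Proof of Theorem 3

*A local obstruction.* For a site $(x,t)$ with $3\le x\le N-3$ and $t\ge2$, number six sites as follows.

| Number | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Position | $x$ | $x-1$ | $x+1$ | $x-2$ | $x$ | $x+2$ |
| Time | $t$ | $t-1$ | $t-1$ | $t-2$ | $t-2$ | $t-2$ |

We have $K_0=\eta_1^++\eta_2^-$, $K_1=\eta_3^++\eta_4^-$, $K_2=\eta_4^++\eta_5^-$ and $\eta^\pm=K/2\pm\xi$. These give

$$\eta_1^+=\tfrac12K_0+\tfrac14(\eta_3^+-\eta_5^-)+\tfrac12(\xi_1+\xi_2-\xi_4). \tag{A.12}$$

Let $\delta=10^{-4}$. Call $(x,t)$ *obstructed* if $E\eta_0^+$ is within $\delta$ of an integer and $E\eta_1^+$ is at least $1/3$ from every integer. We claim that one of $\eta_0^+,\eta_3^+,\eta_4^-,\eta_5^-$ then has excess greater than $\delta$.

Suppose not. Then $\operatorname{var}\eta_0^+\le2\delta$, and (A.1) gives

$$\nu_1+\nu_2+\nu_3/4\le\operatorname{var}K_0\le8\delta.$$

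Each $\xi$ lies in $\frac12\mathbb Z$. So $\xi_1=\xi_3=0$ except on an event of probability at most $4\nu_1+4\nu_3\le128\delta$. Off that event, $K_1$ is even and $\eta_3^+=K_3/2$, so $\eta_4^-$ has the parity of $K_3/2$.

Let $b=\lfloor E\eta_4^-\rfloor$, and let $Y$ be the member of $\{b,b+1\}$ with the parity of $\lfloor K_3/2\rfloor$. Every integer $m\notin\{b,b+1\}$ satisfies $(m-Y)^2\le2(m-b)(m-b-1)$. Since $Y$ is $\mathcal F_{t-2}$-measurable,

$$\nu_4\le E(\eta_4^--Y)^2\le2e(\eta_4^-)+128\delta\le130\delta.$$

Taking standard deviations in (A.12),

$$(\operatorname{var}\eta_1^+)^{1/2}\le\sqrt{2\delta}+\tfrac12\sqrt{\tfrac14+\delta}+\tfrac12\sqrt{138\delta}<\tfrac13.$$

But (2) gives $\operatorname{var}\eta_1^+\ge2/9$. This contradiction proves the claim.

*Counting obstructed sites.* Here (A.5) is explicit. With $m=E\eta_0^+$ and $m'=E\eta_0^+-E\eta_1^+$,

$$m=2\kappa N\sum_{i=1}^n\sin\frac{i\pi}N\,\sin\frac{i\pi x}N\,\cos^t\frac{i\pi}N,$$

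$$m'=2\kappa N\sum_{i=1}^n\sin^2\frac{i\pi}N\,\cos\frac{i\pi x}N\,\cos^{t-1}\frac{i\pi}N.$$

Consider runs on which $N/6\le x\le N/3$, $\tau\ge\ln\ln\kappa$ and $M_t\ge N\ln\kappa$. On them the first term dominates each sum and each of its time derivatives of fixed order.

Fix integers $(h_1,h_2)\ne(0,0)$. Then $h_1m+h_2m'$ satisfies the hypothesis of (A.8), with $M\asymp M_t$ if $h_1\ne0$ and $M\asymp M_t/N$ otherwise. In both cases $M\to\infty$. So $(m,m-m')$ is asymptotically equidistributed modulo 1 on these runs, and a fraction $2\delta/3+o(1)$ of their sites is obstructed.

Disjoint runs of this kind contain $(1+o(1))(a-3)N^3\ln N/(12\lambda_1)$ sites, where $\lambda_1=\pi^2/2$. Each flow is charged by at most four obstructed sites. Hence

$$\Delta\ge(\gamma_1-o(1))(a-3)(\min W)\ln N$$

for an absolute constant $\gamma_1>0$. Finally, (A.4) and nondegeneracy give $V\sim\Phi+\Delta$, and Lemma 3 gives

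$$\Phi\sim F(\kappa)\sim\frac{(a-2)\ln N}{3\pi^2}\int_0^1W.$$

The theorem follows with $\gamma=3\pi^2\gamma_1$. ∎

### Proof of Theorem 4

Under (4), $\xi_{x,t}=\epsilon_x-\epsilon_{x-1}$, where $\epsilon_x=\lfloor S_x+U_t\rfloor-S_x$ satisfies $|\epsilon_x|\le1$ and $\epsilon_0=0$. Summation by parts gives

$$\Big|\sum_xw_x\xi_{x,t}\Big|\le|w_{N-1}|+\sum_{x=1}^{N-2}|w_{x+1}-w_x|\le C,$$

because $w_x=\rho^nr_x$ is bounded and has increments $O(1/N)$.

The martingale preceding (1) needs only condition (a). Its increments vanish after the time $T$ at which the last replication is absorbed, so $k^2\operatorname{var}R_k\le C\,ET$. A union bound gives

$$\Pr(T>t)\le k\,(Q^t\mathbf 1)(1)\le Ck\sqrt N\,e^{-\Lambda_1t/N^2}.$$

Hence $ET=O(N^2\ln(kN))=O(n^2\ln n)$. ∎
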